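\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1.2in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\vdashv}{\mathrel{{\vdash}\!{\dashv}}}
\newcommand{\eqvdashv}{\stackrel{=}{\vdashv}}
\newcommand{\astvdashv}{\stackrel{*}{\vdashv}}
\newcommand{\tos}{\stackrel{*}{\to}}
\newcommand{\getss}{\stackrel{*}{\gets}}
\newcommand{\Tos}{\stackrel{*}{\Rightarrow}}
\newcommand{\Getss}{\stackrel{*}{\Leftarrow}}
\newcommand{\convs}{\stackrel{*}{\leftrightarrow}}
\newcommand{\leadss}{\stackrel{*}{\leadsto}}
\newcommand{\parto}{\rightrightarrows}
\newcommand{\pargets}{\leftleftarrows}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
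\newcommand{\cV}{\mathcal{V}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\CPin}{\mathrm{CP}_{\mathit{in}}}
\newcommand{\PCPin}{\mathrm{PCP}_{\mathit{in}}}
\newcommand{\s}{\mathsf{s}}

\begin{document}

\title[A short proof of the Aoto--Toyama criteria]{A Short Proof of the
Aoto--Toyama Criteria for Confluence of Non-Terminating Term Rewriting Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aoto and Toyama obtained an abstract criterion for the Church-Rosser modulo
property under relative termination. From it they derived two critical pair
criteria for confluence of term rewriting systems that consist of a reversible
part and a linear or left-linear part, the latter terminating relative to some
of the reversible rules or their inverses. We give a short, self-contained proof
of all three theorems under their original hypotheses. The known arguments
rewrite conversions and measure them by multisets of labels or by more elaborate
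proof orders. Our argument fixes one rewrite step for each reducible element and
shows, by a single induction on elements, that the resulting normal form is
invariant up to the equivalence. The two confluence criteria then follow
together from one analysis of overlaps.
\end{abstract}

\maketitle

\section{Introduction}

Rules such as commutativity destroy the termination of a term rewriting system
(TRS), and so confluence can no longer be read off from the joinability of
critical pairs. The classical remedy is to split the system into a part $\cS$
used for rewriting and a part $\cP$ used as equations, and to show that $\cS$ is
Church-Rosser modulo $\cP$. Huet \cite{Hue80} and Jouannaud and Kirchner
\cite{JK86} gave critical pair criteria for this when $\cS$ terminates modulo
$\cP$. Jouannaud, Kirchner and R\'emy \cite{JKR83} assumed only that $\cS$
terminates, at the price of stricter conditions on critical pairs.

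Aoto and Toyama \cite{AT12} interpolated between these termination assumptions:
$\cS$ has to terminate relative to a chosen set
$\cP' \subseteq \cP \cup \cP^{-1}$, whose rules may then be used in joining
critical pairs. Their central result is an abstract criterion
\cite[Theorem~2.2]{AT12}, which yields confluence criteria for linear and for
left-linear $\cS$ \cite[Theorems~3.8 and~3.28]{AT12}. Its proof transforms an
arbitrary conversion step by step into a valley, and measures progress by a
multiset of multisets of elements. The later general criteria of
\cite{FvO13,HMSW19,NHM24} are also proved by transforming conversions.

In this paper we show that conversions need not be transformed or measured at
all. The following example displays the idea.

\begin{exa}\label{exa:intro}
Consider
\[
\cS = \left\{
\begin{array}{lcl}
\s(x)+y &\to& \s(x+y)\\
x+\s(y) &\to& \s(x)+y
\end{array}\right\},
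\qquad
\cP = \{\, x+y \to y+x \,\}.
\]
The TRS $\cS$ terminates, but not modulo $\cP$, because
$x+\s(x) \to_\cS \s(x)+x \to_\cP x+\s(x)$. Fix one $\cS$-step for each reducible
term, and let $N(t)$ be the normal form reached from $t$ by these steps. We want
every $\cS$-step and every $\cP$-step to preserve $N$ up to $\cP$-equivalence.

Order the terms by the length of their longest $\cS$-reduction, breaking ties
arbitrarily. This order does not respect $\cP$-equivalence, and we use that to
give each $\cP$-step a greater end. For the step between $a = x+\s(y)$ and
$b = \s(y)+x$, the greater end is $a$. The step fixed for $a$ leads to
$a' = \s(x)+y$, and the chain
\[
b \to_\cS \s(y+x) \leftrightarrow_\cP \s(x+y) \gets_\cS a'
\]
stays below $a$. If our claim is known for steps between terms below $a$, then
$N(b)$ is equivalent to $N(a')$, which is $N(a)$ by definition.
\end{exa}

This is already the whole induction step. A greater end without any
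$\cS$-step causes no trouble, since normal forms come first in the order and the
other end is then normal too.

The paper contributes the following.
\begin{enumerate}[(1)]
\item A direct proof of the abstract criterion (Theorem~\ref{thm:ARS}). It uses
no labels, no multisets and no earlier confluence theorem.
\item One proof of both confluence criteria (Theorem~\ref{thm:TRS}). The
analysis of overlaps is classical in substance, but it is carried out only once.
\end{enumerate}
The statements are those of Aoto and Toyama, with no added hypothesis. We treat
the abstract criterion first (Section~2) and then apply it to TRSs (Section~3).

\section{Abstract criterion for Church-Rosser modulo}

This section sets up notation (subsection~1), proves the abstract criterion
(subsection~2) and compares the proof with earlier ones (subsection~3).

\subsection{Preliminaries}

For a relation $\to$ on a set $A$, we write $\gets$, $\leftrightarrow$,
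$\stackrel{=}{\to}$ and $\tos$ for its inverse and its symmetric, reflexive and
reflexive-transitive closures. Composition is written $\circ$ and read from left
to right. The relation is \emph{well-founded} if it has no infinite chain
$a_0 \to a_1 \to \cdots$, and \emph{confluent} if
${\getss}\circ{\tos} \subseteq {\tos}\circ{\getss}$. An element $a$ is
\emph{reducible} if $a \to b$ for some $b$, and \emph{normal} otherwise.

Let $\vdashv$ be a symmetric relation on $A$. We call $a$ and $b$
\emph{adjacent} if $a \to b$, $b \to a$ or $a \vdashv b$. A \emph{conversion} is
a finite chain in which consecutive members are adjacent. The relation $\to$ is
\emph{Church-Rosser modulo} $\astvdashv$ (CRM) if the ends $a,b$ of every
conversion satisfy $a \tos \circ \astvdashv \circ \getss b$. We call
$b \gets a \to c$ a \emph{peak} and $b \vdashv a \to c$ a \emph{cliff}.

Given a further relation $\leadsto$ on $A$, we put
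\[
{\Rightarrow} = {\to} \cup {\leadsto}, \qquad {\rhd} = {\to}\circ{\Tos},
\]
and let $\unrhd$ be the reflexive closure of $\rhd$. Thus $a \unrhd b$ says that
$a \Tos b$ by a sequence that is empty or begins with a $\to$-step. In
particular ${\tos} \subseteq {\unrhd}$.

\subsection{Proof of the criterion}

We begin with the order used for the induction.

\begin{lem}\label{lem:order}
If ${\to}\circ{\leadss}$ is well-founded, then $A$ has a well-order $\succ$ that
contains $\rhd$ and in which all normal elements lie below all reducible ones.
\end{lem}

\begin{proof}
The relation $\rhd$ is the transitive closure of ${\to}\circ{\leadss}$, so it is
well-founded. Hence each $a$ has an ordinal height
$h(a) = \sup\{h(b)+1 \mid a \rhd b\}$, which is $0$ exactly when $a$ is normal.
Compare elements by height, and break ties by any fixed well-order of $A$.
\end{proof}

\begin{thm}[abstract criterion for CRM; Theorem 2.2 of \cite{AT12}]
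\label{thm:ARS}
Let $\to$, $\leadsto$ and $\vdashv$ be relations on $A$, with $\vdashv$
symmetric, ${\leadsto} \subseteq {\vdashv}$ and ${\to}\circ{\leadss}$
well-founded. If
\begin{enumerate}[\rm(i)]
\item ${\gets}\circ{\to} \subseteq {\Tos}\circ{\eqvdashv}\circ{\Getss}$ and
\item ${\vdashv}\circ{\to} \subseteq {\unrhd}\circ{\eqvdashv}\circ{\Getss}$,
\end{enumerate}
then $\to$ is Church-Rosser modulo $\astvdashv$.
\end{thm}

Unfolding $\unrhd$ turns the right-hand side of (ii) into
$({\eqvdashv}\circ{\Getss}) \cup ({\to}\circ{\Tos}\circ{\eqvdashv}\circ{\Getss})$,
which is the form used in \cite{AT12}.

\begin{proof}
Write $\sim$ for $\astvdashv$ and take $\succ$ from Lemma~\ref{lem:order}. For
each reducible $a$ choose one step $a \to a'$. Define $N(a) = N(a')$ for
reducible $a$, and $N(a) = a$ for normal $a$. It suffices to show that
\[
N(a) \sim N(b) \quad\text{whenever $a$ and $b$ are adjacent,}
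\]
for then the ends $a,b$ of any conversion satisfy
$a \tos N(a) \sim N(b) \getss b$.

We may assume $a \succ b$, which rules out $b \to a$, and we use induction
on~$a$. If $a$ is normal then so is $b$, and $N(a) = a \vdashv b = N(b)$. If $a$
is reducible then $b \gets a \to a'$ or $b \vdashv a \to a'$, so (i) or (ii)
provides a chain
\[
b \Tos u \eqvdashv v \Getss a'.
\]
Every member $c$ of this chain lies below $a$. Indeed, on the part
$v \Getss a'$ we have $a \rhd c$. On the part $b \Tos u$ we have $a \rhd c$ in
case (i), and $a \succ b \unrhd c$ in case (ii). Consecutive members are equal
or adjacent, since ${\leadsto} \subseteq {\vdashv}$. Applying the induction
hypothesis to each link gives $N(b) \sim N(a') = N(a)$.
\end{proof}

\begin{rem}
Breaking ties is only a convenience. Without a well-order of $A$, one can assume
$h(a) \ge h(b)$ and use lexicographic induction on $(h(a),h(b))$. Every member
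of the chain other than $b$ has height less than $h(a)$, so every link between
distinct members has a smaller pair of heights.
\end{rem}

\subsection{Related works}

The proof in \cite{AT12} has three layers. A conversion without peaks and cliffs
is shown to be a valley, by induction on its length. A criterion for labelled
steps is then proved by induction on the multiset of labels of a conversion
\cite[Lemma~2.1]{AT12}. Finally, steps are labelled by multisets of their ends,
and these labels are compared by a second multiset extension.

Hirokawa, Middeldorp, Sternagel and Winkler \cite[Lemma~2.7]{HMSW19} give a
concise proof of essentially the same labelled criterion. Niederhauser, Hirokawa
and Middeldorp \cite[Theorem~3.7]{NHM24} prove a related one, peak-and-cliff
decreasingness. Both proofs use multiset induction on conversions. The latter
criterion is an instance of the decreasing diagrams theorem for CRM of
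Felgenhauer and van Oostrom \cite{FvO13}, which rests on proof orders. These are
the closest results we know. They are general tools, and to obtain
Theorem~\ref{thm:ARS} from them one must still supply a labelling and check that
it is decreasing. The version with elements as labels
\cite[Corollary~3.9]{NHM24} asks for a well-founded order compatible with the
equivalence, and in Example~\ref{exa:intro} no such order contains $\to_\cS$.

Several ingredients of our proof are old. Expressing CRM through normal forms
goes back to Huet \cite{Hue80}. Connecting the ends of a peak below its source
is the idea of Winkler and Buchberger \cite{WB86}. Fixed normalisation
strategies are used, for example, by Guiraud and Malbos \cite{GM12}, and by
Chenavier and Lucas \cite{CL20} in a proof of the diamond lemma for linear
rewriting. What we have not found in the literature is their combination with a
total order that ignores the equivalence and puts normal forms first. It lets us
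view every $\vdashv$-step from its greater end, where the chosen step is
available, and this removes all three layers.

\section{Confluence criteria}

After recalling critical pairs (subsection~1), we derive the two confluence
criteria simultaneously (subsection~2). An example and a comparison close the
section (subsection~3).

\subsection{Preliminaries}

For terms, positions, substitutions and rewriting we refer to \cite{BN98}. We
write $t/p$ for the subterm of $t$ at $p$, $\epsilon$ for the root position, and
$\cV(t)$ for the set of variables of $t$. For a set $W$ of positions,
$\cV_W(t) = \bigcup_{w \in W} \cV(t/w)$. In a rule $l \to r$, the term $l$ is
not a variable and $\cV(r) \subseteq \cV(l)$. A TRS is \emph{left-linear} if no
variable is repeated in any left-hand side, and \emph{linear} if the same also
holds for the right-hand sides. A \emph{parallel step} $s \parto_{U,\cR} t$
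contracts $\cR$-redexes at a possibly empty set $U$ of pairwise parallel
positions. We omit $U$ when it is irrelevant.

Take a rule $l \to r$ of $\cR'$ and rules $l_i \to r_i$ of $\cR$
($1 \le i \le n$, $n \ge 1$), all renamed apart. Let $p_1,\dots,p_n$ be parallel
non-variable positions of $l$, and let $\mu$ be a most general unifier (mgu) of
$E = \{ l_i \approx l/p_i \mid 1 \le i \le n\}$. Then
\[
\langle\, l[r_1,\dots,r_n]_{p_1,\dots,p_n}\mu,\; r\mu \,\rangle_X,
\qquad X = \cV_{\{p_1,\dots,p_n\}}(l\mu),
\]
is a \emph{parallel critical pair} of $\cR$ on $\cR'$ \cite{Toy81,Gra96}. The
root overlap of a rule with a renaming of itself is excluded. The pair is
\emph{inner} if no $p_i$ is $\epsilon$. We write $\PCPin(\cR,\cR')$ for the set
of inner pairs, $\CP(\cR,\cR')$ for the set of pairs with $n=1$, and
$\CPin(\cR,\cR')$ for their intersection.

Other choices of renamings or of $\mu$ only rename the pair and $X$, which does
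not affect any condition below. We may therefore take for $\mu$ the idempotent
mgu produced by the usual unification algorithm \cite[Chapter~4]{BN98}. It
involves only variables of $E$, and
\begin{equation}\label{eq:mgu}
t\mu\theta = t\theta \quad\text{for every term $t$ and every unifier $\theta$ of $E$.}
\end{equation}

A TRS $\cP$ is \emph{reversible} if ${\to_\cP} \subseteq {\getss_\cP}$, so that
${\convs_\cP} = {\tos_\cP}$. Each of its rules $l \to r$ then satisfies
$r \tos_\cP l$. Hence $r$ is not a variable and $\cV(l) \subseteq \cV(r)$, so the
inverted rules form a TRS $\cP^{-1}$. A TRS $\cS$ is \emph{terminating relative
to} $\cP'$ if ${\to_\cS}\circ{\tos_{\cP'}}$ is well-founded.

\subsection{Confluence criteria for linear and left-linear TRSs}

Fix a TRS $\cS$, a reversible TRS $\cP$ and a subset $\cP'$ of
$\cQ = \cP \cup \cP^{-1}$. We use the notation of Section~2 with
${\to} = {\to_\cS}$ and ${\leadsto} = {\to_{\cP'}}$, in one of two cases:
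\begin{itemize}
\item the \emph{linear case}: $\cS$ is linear and
${\vdashv} = {\stackrel{=}{\to}_\cQ}$;
\item the \emph{parallel case}: $\cS$ is left-linear and
${\vdashv} = {\parto_\cQ}$.
\end{itemize}
So a $\vdashv$-step is a parallel $\cQ$-step, with at most one redex in the
linear case. In both cases $\vdashv$ is reflexive and symmetric, contains
$\leadsto$, and satisfies ${\astvdashv} = {\convs_\cP}$. We abbreviate the
right-hand sides of (i) and (ii) in Theorem~\ref{thm:ARS} as
\[
{\Downarrow} = {\Tos}\circ{\vdashv}\circ{\Getss}, \qquad
{\blacktriangleright} = {\unrhd}\circ{\vdashv}\circ{\Getss}.
\]
Both relations are closed under contexts and substitutions, and $\Downarrow$ is
symmetric.

\begin{defi}[critical pair conditions]\label{def:cp}\leavevmode
\begin{enumerate}[(C1)]
\item $u \Downarrow v$ for all $\langle u,v\rangle \in \CP(\cS,\cS)$.
\item In the linear case, $u \blacktriangleright v$ for all
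$\langle u,v\rangle \in \CPin(\cQ,\cS)$. In the parallel case, for all
$\langle u,v\rangle_X \in \PCPin(\cQ,\cS)$ there are $u'$, $v'$ and $W$ with
\[
u \unrhd u' \pargets_{W,\cQ} v' \Getss v
\quad\text{and}\quad \cV_W(u') \subseteq X.
\]
\item $v \blacktriangleright u$ for all $\langle u,v\rangle \in \CP(\cS,\cQ)$.
\end{enumerate}
\end{defi}

In the parallel case these are conditions (i)--(iii) of
\cite[Theorem~3.28]{AT12}. In the linear case they are conditions (i)--(iii) of
\cite[Theorem~3.8]{AT12}, except that (C2) omits the root overlaps, which (C3)
already covers.

Two situations at the root have to be examined. The first is the familiar one of
the critical pair lemma, and it serves for peaks and cliffs alike.

\begin{lem}\label{lem:root1}
Let $l \to r$ be any rule and let $l\sigma \to_\cS t$. Then either
$\langle t, r\sigma\rangle$ is an instance of a pair in $\CP(\cS,\{l \to r\})$,
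or
\[
r\sigma \tos_\cS \circ \stackrel{=}{\gets}_{\{l \to r\}} \circ \getss_\cS t.
\]
\end{lem}

\begin{proof}
If the step is at a non-variable position of $l$, the two rules overlap there.
By \eqref{eq:mgu}, $\langle t, r\sigma\rangle$ is an instance of the resulting
critical pair, unless the overlap is the excluded one, in which case
$t = r\sigma$. Otherwise the step takes place inside $x\sigma$, at an occurrence
of a variable $x$ in $l$. Let $\tau$ be $\sigma$ with this step performed in
$x\sigma$. Then
$r\sigma \tos_\cS r\tau \gets_{\{l \to r\}} l\tau \getss_\cS t$.
\end{proof}

In the second situation, $\cQ$-redexes lie strictly below an $\cS$-redex.

\begin{lem}\label{lem:root2}
Assume {\rm(C2)}. If $l \to r \in \cS$ and $l\sigma \vdashv t$ by a step that
does not contract the root, then $t \blacktriangleright r\sigma$.
\end{lem}

\begin{proof}
Let $U$ be the set of contracted positions. Let $p_1,\dots,p_n$ be those that
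are non-variable positions of $l$, and let $l_i \to r_i \in \cQ$ be the rule
used at $p_i$. Rename these rules apart from each other and from $l \to r$, and
extend $\sigma$ to their variables so that it unifies
$E = \{l_i \approx l/p_i \mid 1 \le i \le n\}$. Every other member of $U$ lies at
or below a variable position of $l$ that is parallel to $p_1,\dots,p_n$. Since
$l$ is linear, these other contractions can be performed in $\sigma$, and they
touch no variable of $E$. We obtain a substitution $\tau$ such that
\[
t = l[r_1,\dots,r_n]_{p_1,\dots,p_n}\tau, \qquad
x\sigma \parto_\cQ x\tau \text{ for all $x$}, \qquad
x\sigma = x\tau \text{ for all $x$ in $E$}.
\]

If $n = 0$ then $t = l\tau \to r\tau \vdashv r\sigma$. In the linear case the
last step has at most one redex, because $|U| \le 1$ and $r$ is linear.

Let $n \ge 1$. Both $\sigma$ and $\tau$ unify $E$. So by \eqref{eq:mgu} the pair
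$\langle u,v\rangle_X \in \PCPin(\cQ,\cS)$ of this overlap satisfies $t = u\tau$
and $r\sigma = v\sigma$. In the linear case $U = \{p_1\}$ and $\tau = \sigma$,
and we instantiate $u \blacktriangleright v$. In the parallel case take $u'$,
$v'$ and $W$ from (C2). Then
\[
t = u\tau \unrhd u'\tau \pargets_\cQ v'\sigma \Getss v\sigma = r\sigma,
\]
where only the parallel step needs justification. The set $X$ consists of
variables of $E$, so $\sigma$ and $\tau$ agree on $\cV_W(u') \subseteq X$. Hence
at each $w \in W$ the redex $(v'/w)\sigma$ contracts to
$(u'/w)\sigma = (u'/w)\tau$. Outside $W$ the terms $u'$ and $v'$ coincide, and at
each occurrence of a variable $x$ there we use $x\sigma \parto_\cQ x\tau$. All
these places are pairwise parallel.
\end{proof}

Both criteria now follow.

\begin{thm}[confluence criteria; Theorems 3.8 and 3.28 of \cite{AT12}]
\label{thm:TRS}
Let $\cP$ be a reversible TRS, let $\cP' \subseteq \cP \cup \cP^{-1}$, and let
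$\cS$ be a TRS terminating relative to $\cP'$. Suppose that $\cS$ is linear and
{\rm(C1)--(C3)} hold as in the linear case, or that $\cS$ is left-linear and
{\rm(C1)--(C3)} hold as in the parallel case. Then $\cS \cup \cP$ is confluent.
\end{thm}

\begin{proof}
We verify (i) and (ii) of Theorem~\ref{thm:ARS}.

(i) Two $\cS$-steps at parallel positions commute. Otherwise, since $\Downarrow$
is symmetric and closed under contexts, we may assume that one of the steps is
at the root. Lemma~\ref{lem:root1} and (C1) then give the claim.

(ii) Let $t \vdashv s \to s'$, where the $\cQ$-redexes of $s$ are contracted at
the positions $U$ and the $\cS$-redex at $p$. If $p$ is parallel to all members
of $U$, the steps commute and $t \to \circ \vdashv s'$. Otherwise there are two
possibilities.
\begin{enumerate}[(a)]
\item Some $q \in U$ is a prefix of $p$. Then $t/q \blacktriangleright s'/q$ by
Lemma~\ref{lem:root1} and (C3), using ${\tos} \subseteq {\unrhd}$.
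\item Some member of $U$ lies strictly below $p$. Put $q = p$. Then
$t/q \blacktriangleright s'/q$ by Lemma~\ref{lem:root2}.
\end{enumerate}
In either case $t/q \unrhd u \vdashv v \Getss s'/q$ for some $u,v$, and therefore
\[
t \unrhd t[u]_q \vdashv s[v]_q \Getss s'.
\]
The middle step includes the contractions at the members of $U$ parallel to $q$.
In the linear case there are no such members.

By Theorem~\ref{thm:ARS}, $\to_\cS$ is Church-Rosser modulo $\convs_\cP$. Any two
$(\cS \cup \cP)$-reducts of a term are thus related by
${\tos_\cS}\circ{\convs_\cP}\circ{\getss_\cS}$. They have a common
$(\cS \cup \cP)$-reduct because ${\convs_\cP} = {\tos_\cP}$.
\end{proof}

\subsection{Example and comparison}

We return to the system of the introduction, and then compare this section with
earlier treatments.

\begin{exa}
Take $\cS$ and $\cP$ from Example~\ref{exa:intro}, and $\cP' = \emptyset$. The
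TRS $\cS$ is linear. It terminates, as one sees by interpreting $\s(x)$ as $x+1$
and $x+y$ as $2x+3y$ over the natural numbers. Up to symmetry, $\CP(\cS,\cS)$
consists of $\langle \s(x+\s(y)),\, \s(\s(x))+y\rangle$, and both sides rewrite
to $\s(\s(x)+y)$. There are no inner overlaps. The two pairs in $\CP(\cS,\cQ)$
satisfy (C3) by
\begin{gather*}
y+\s(x) \to \s(y)+x \to \s(y+x) \vdashv \s(x+y),\\
\s(y)+x \to \s(y+x) \vdashv \s(x+y) \gets \s(x)+y.
\end{gather*}
So $\cS \cup \cP$ is confluent by Theorem~\ref{thm:TRS}.
\end{exa}

Lemmas~\ref{lem:root1} and~\ref{lem:root2} and the proof of
Theorem~\ref{thm:TRS} replace Lemmas 3.3--3.7, 3.15, 3.16, 3.22, 3.23, 3.26 and
3.27 of \cite{AT12}. We claim no new idea for them. Lemma~\ref{lem:root1} is the
argument of the critical pair lemma \cite{Hue80}. The decomposition in
Lemma~\ref{lem:root2} is the standard one for parallel critical pairs; see
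\cite{Gra96}, \cite[Lemma~55]{ZFM15} and the detailed proof in
\cite[Lemma~3.11]{SH24}. The variable condition goes back to Toyama
\cite{Toy81}. The saving comes from reducing to the root once and from treating
a single step as a special parallel step.

\begin{rem}
The proof of Theorem~\ref{thm:ARS} uses (i) and (ii) only for the chosen steps
$a \to a'$. Choose innermost $\cS$-steps. In a peak with comparable positions,
the chosen step can then always be taken as the inner one in
Lemma~\ref{lem:root1}. In every overlap that occurs, the chosen redex is an
instance of $l_1\mu$ (for (C1) and (C3)) or of $l\mu$ (for (C2)). So
Theorem~\ref{thm:TRS} remains true if the conditions are required only of
overlaps in which this term has no $\cS$-reducible proper subterm. Such
primality restrictions originate in \cite{KMN88}, and \cite{NHM24} obtains one
for left-linear TRSs that terminate modulo the equations.
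\end{rem}

\begin{rem}
The completion procedure of \cite[Section~4]{AT12} uses only the statements of
the criteria, so it is unaffected by the change of proof. Its inferences
repartition $\cS \cup \cP$ keeping $\cP$ reversible, replace $l \to r \in \cS$ by
$l \to r'$ where $r \convs_\cP r'$, or add to $\cS$ a rule $l \to r$ where
$l \convs_\cP \circ \tos_\cS r$. As observed there, none of them changes
$\tos_{\cS \cup \cP}$, because ${\convs_\cP} = {\tos_\cP}$. Hence confluence of
the output implies confluence of the input.
\end{rem}

\section{Conclusion}

We have reproved the abstract criterion of Aoto and Toyama
(Theorem~\ref{thm:ARS}) and their confluence criteria for linear and left-linear
TRSs (Theorem~\ref{thm:TRS}) under the original hypotheses. Once one step is
fixed for each reducible element and the elements are ordered by height, every
peak or cliff that has to be considered is connected below its source. A single
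induction on elements then shows that the chosen normal form is invariant up to
the equivalence. For TRSs, what remains is to examine two situations at the
root.

\end{document}
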